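# Exact non-convex sampling for a mixture of locally smooth potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider non-convex potentials whose gradients satisfy a mixture of Hölder conditions with polynomially growing constants. Under a Poincaré inequality and dissipativity, Nguyen (2023) states a bound, polynomial in the dimension $d$ and in $1/\epsilon$, on the cost of reaching accuracy $\epsilon$ in Kullback–Leibler (KL) divergence. We remove the dependence on $\epsilon$ altogether. A corrected Langevin algorithm returns a sample with *exactly* the target law after a polynomial expected number of gradient evaluations, and the power of $d$ is smaller. The gradients may be discontinuous, may grow superlinearly and may carry bounded noise. A weak Poincaré inequality suffices. When values of the potential are available, the dimension dependence improves to that of the high-accuracy proximal sampler.

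## 1 Introduction

Many computations in statistics and machine learning require draws from a density
$$\nu(x)=e^{-U(x)}\Big/\int_{\mathbb R^d}e^{-U(y)}dy .$$
A standard method is the unadjusted Langevin algorithm (ULA),
$$x_{k+1}=x_k-\eta\nabla U(x_k)+\sqrt{2\eta}\,\xi_k,\qquad \xi_k\sim N(0,I).\tag{1}$$
Nguyen (2023) studies (1) when $\nabla U$ satisfies a mixture of Hölder conditions with exponents $\alpha=\alpha_1\le\dots\le\alpha_N$ and constants growing like $\|x\|^\ell$. The potential is $\beta$-dissipative with $\beta\ge1$, and $\nu$ satisfies a Poincaré inequality with constant $\gamma$. With $m=\ell+\alpha_N$, Theorem 1 of that paper asserts KL accuracy $\epsilon$ within a number of steps whose order in $d$ and $\epsilon$ is at least
$$d^{\lceil\frac{m+2}\beta\rceil(m+2)(1+\frac1\alpha)+\frac{2\ell}\beta}\;\epsilon^{-(m+1)(1+\frac1\alpha)-\frac1\alpha}.\tag{2}$$

Better rates are known on parts of this class. For globally $\alpha$-Hölder gradients, Chewi et al. (2021) obtain $\tilde O(\gamma^{-1-1/\alpha}d^{2+1/\alpha}\epsilon^{-1/\alpha})$ for ULA, and Mousavi-Hosseini et al. (2023) treat weak Poincaré inequalities. For the same gradients, the proximal sampler (Lee et al., 2021) costs
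$$\tilde O\big(\gamma^{-1}d^{1+\frac\alpha{1+\alpha}}\operatorname{polylog}(1/\epsilon)\big)\tag{3}$$
from an initial Rényi divergence $\tilde O(d)$ (Fan et al., 2023). Chen et al. (2026a,b) achieve this in total variation from gradients alone, also with light-tailed noise. For Lipschitz gradients, approximate samplers with smaller powers of $d$ exist (Yuan et al., 2026).

For superlinear, locally Lipschitz gradients, tamed schemes need $\tilde O(\epsilon^{-3})$ steps under a Poincaré inequality and weak convexity (Lytras and Mertikopoulos, 2024). They need $\tilde O(\epsilon^{-1/2})$ steps under a log-Sobolev inequality and Hessian regularity (Lytras and Ntousis, 2026).

All these bounds diverge as $\epsilon\to0$. On finite spaces, Göbel et al. (2024) turn a rapidly mixing chain into an exact sampler by adding an expensive correction that is rarely executed. Their correction computes the transition probabilities, and they leave continuous spaces open. In our setting neither transition probabilities nor density ratios can be computed.

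Our contributions are as follows.

First, under hypotheses weaker than those behind (2), we produce a sample with KL error zero using
$$\tilde O\Big(\big(\gamma^{-1}d^2+d^{2/\beta}\big)\,d^{\frac{2\ell}{(1+\alpha)\beta}}\Big)$$
gradient evaluations in expectation (Theorem 1). For $\beta\ge1$ the power of $d$ is $2+\frac{2\ell}{(1+\alpha)\beta}$, whereas in (2) it exceeds $4+\frac{2\ell}\beta$. The theorem includes $\alpha=0$ and stochastic gradients.

Second, when values of $U$ are also available, we lower the power of $d$ further (Theorem 2). For globally Hölder gradients this gives (3) with zero error and without the factor in $\epsilon$.

Third, both results hold under a weak Poincaré inequality and for every $\beta>0$ (Theorem 3). This extension is suggested, without proof, in the conclusion of Nguyen (2023).

Finally, our algorithm is not plain ULA, and some change is unavoidable: Proposition 1 shows that (2) fails for ULA when $U(x)=x^4/4$. Proposition 2 shows that bounded noise cannot be relaxed to bounded variance.

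Section 2 gives the assumptions and Section 3 the main results. Section 4 contains the extensions, Section 5 two examples and Section 6 the conclusion. Proofs are in the appendices.

## 2 Preliminaries

We normalize $U(0)=0$. The closed Euclidean ball is $B(x,s)$, and $B_s=B(0,s)$. The symbol $\nabla U$ denotes a Borel field such that
$$U(y)-U(x)=\int_0^1\langle\nabla U(x+t(y-x)),y-x\rangle\,dt\quad\text{for all }x,y.\tag{4}$$
This covers $C^1$ potentials and subgradients of convex ones. The variable $\tau$ is always uniform on $[0,1]$, and $\xi$ is standard Gaussian. A *$p$-coin* is a Bernoulli variable with mean $p$.

**Assumption 1** (mixture locally smooth). There are $\ell\ge0$, $0\le\alpha=\alpha_1\le\dots\le\alpha_N\le1$ and $L_i>0$ such that
$$\|\nabla U(x)-\nabla U(y)\|\le(1+\|x\|^\ell+\|y\|^\ell)\sum_iL_i\|x-y\|^{\alpha_i}\quad\text{for all }x\ne y.$$
We fix $L\ge\max\{1,\sum_iL_i,\|\nabla U(0)\|\}$.

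**Assumption 2** ($\beta$-growth). There are $a,\beta>0$ and $b\ge0$ with $U(x)\ge a\|x\|^\beta-b$ for all $x$.

**Assumption 3** (Poincaré). For every bounded Lipschitz $F$, $\operatorname{Var}_\nu F\le\gamma^{-1}E_\nu\|\nabla F\|^2$.

**Assumption 4** (oracle). A call at $x$ returns a fresh draw $g(x)$ from a law depending measurably on $x$ alone. For some $\sigma,\kappa\ge0$,
$$Eg(x)=\nabla U(x),\qquad\|g(x)-\nabla U(x)\|\le\sigma(1+\|x\|)^\kappa .$$

**Remark 1.** Exact gradients correspond to $\sigma=0$. The dissipativity condition $\langle\nabla U(x),x\rangle\ge a_0\|x\|^\beta-b_0$ implies Assumption 2. Indeed, $|U|\le4L$ on $B_1$, and integration along a ray gives $U(x)\ge-4L+\frac{a_0}\beta(\|x\|^\beta-1)-b_0\log\|x\|$ outside $B_1$. So one may take $a=a_0/(2\beta)$ and $b=4L+a_0/\beta+(b_0/\beta)\log_+(2b_0/a_0)$.

The algorithm knows the constants in these assumptions. Cost means the number of oracle calls; draws from explicit distributions are free. In $\tilde O$ we fix $a,\beta,\ell,\kappa,L$, take $b=\tilde O(d)$, and omit logarithms of $d,\sigma,1/\gamma$. Constants in $O(\cdot)$ are universal.

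On $B_s$ every oracle answer has norm at most $G(s)=4L(1+s)^{\ell+1}+\sigma(1+s)^\kappa$. Given a number $D$, set
$$R=\max\{1,(41D/a)^{1/\beta}\},\qquad\omega(s)=3L(6R)^\ell\max\{s^\alpha,s^{\alpha_N}\},$$
$$h=\frac1{\sqrt d\,G(4R)},\qquad Z=\int e^{-a\|y\|^\beta/2}dy .$$
Define two radii $r,\rho$ by
$$r^{-1}=\max\big\{(12L(6R)^\ell)^{\frac1{1+\alpha}},\ 8\sigma(7R)^\kappa\big\},\qquad\rho\,\omega(\rho)=\sqrt D.\tag{5}$$
We call $D$ *admissible* if
$$\begin{gathered}D\ge\max\{5,d,b,b+\log Z\},\qquad e^D\ge\max\{(8R/h)^d,\ 1024D/r^2,\ 1/\gamma\},\\ sG(s)\le e^{as^\beta/8}\quad\text{for all }s\ge R.\end{gathered}\tag{6}$$

Tile $\mathbb R^d$ by half-open cubes of side $h$ centred on $h\mathbb Z^d$. Let $C_0,\dots,C_{n-1}$ be those meeting $B_{3R}$, with $0\in C_0$. Let $\Omega$ be their union and $\nu_\Omega=\nu(\cdot\mid\Omega)$. Then $B_{3R}\subset\Omega\subset B_{4R}$, and (6) gives $n\le e^D$ and $h^{-d}\le e^D$. If $x,y$ lie in one of these cubes, with centre $c$, then
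$$|\langle g(y),x-c\rangle|\le\tfrac12,\qquad|U(x)-U(c)|\le\tfrac12.\tag{7}$$
For $s\in\{r,\rho\}$, let $v_s(x)$ be the average of $\nabla U$ over $B(x,s)$, and put
$$\eta_s=\frac{s^2}{1024D},\qquad T_s(x)=x-\eta_sv_s(x),\qquad\mathcal G=\{U\le40D\}.$$

**Lemma 1.** There is $c_0=c_0(a,\beta,\ell,\kappa,L)$ such that every $D\ge c_0(b+d\log(2+d+\sigma))$ with $e^D\ge1/\gamma$ is admissible. For admissible $D$ and $s\in\{r,\rho\}$:

1. On $B_{6R}$, $\|\nabla U(x)-\nabla U(y)\|\le\omega(\|x-y\|)$, and oracle answers at points within distance $r$ differ by at most $1/(2r)$.
2. $e^{-2D}\le\int_\Omega e^{-U}\le\int e^{-U}\le e^D$, $\ \mathcal G\subset B_R$, and $\nu(\mathcal G^c)\le e^{-17D}$.
3. $r\le\rho\le R$, $\ D\le R^2/r^2$, and $e^{-D}\le\eta_s\le1$.
4. On $\mathcal G$, $\|\nabla U\|\le42D/s$ and $\|v_s\|\le43D/s$.
5. $T_s$ is $2$-Lipschitz on $B_{2R}$.

*Proof.* See Appendix A. ∎

From now on $D$ is admissible. By Lemma 1 we may take $D=\tilde O(d)$.

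## 3 Exact sampling under Poincaré inequality

### 3.1 Main result: Poincaré inequality, $\beta$-growth, mixture locally smooth

We first remove the bias of a step of (1). Put $\eta=\eta_r$, and define a kernel $P$ on $\Omega$ as follows.

1. From $x$, query $g=g(x)$ and propose $y=x-\eta g+\sqrt{2\eta}\,\xi$. Stay at $x$ if $y\notin\Omega\cap B(x,r)$.
2. Query $g'=g(y)$. Stay at $x$ if $\eta\max\{\|g\|,\|g'\|\}>r/4$.
3. Move to $y$ with probability $e^{(S-1)/2}$, where
$$S=U(x)-U(y)+\tfrac12\langle g+g',y-x\rangle+\tfrac\eta4(\|g\|^2-\|g'\|^2).$$

This is a variant of the Metropolis-adjusted Langevin algorithm (Roberts and Tweedie, 1996). Although $S$ is unknown, step 3 can be performed exactly from gradients along the segment $[x,y]$. Chen et al. (2026a) and Lam et al. (2026) use such line integrals for the same purpose.

Call a kernel $P$ on $\Omega$ *$s$-good* if it is reversible for $\nu_\Omega$ and
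$$P(x,A)\ge e^{-2}\Big(N(T_s(x),2\eta_sI)(A)-\tfrac18\Big)\quad\text{for all }x\in\mathcal G\text{ and Borel }A\subset\mathbb R^d.\tag{8}$$

**Lemma 2.** The kernel above is $r$-good. A step costs at most three calls in expectation, from any state.

*Proof.* See Appendix B.1. ∎

The next lemma passes the Poincaré inequality to any good kernel. It requires no curvature bound.

**Lemma 3.** Let $P$ be $s$-good, $M=(\mathrm{Id}+P)/2$ and $\lambda=2^{-16}\min\{1,\gamma\eta_s\}$. For every Borel $f:\Omega\to[0,1]$ and $k\ge0$,
$$\operatorname{Var}_{\nu_\Omega}(M^kf)\le e^{-\lambda k}+e^{-14D}.$$

*Proof.* See Appendix B.2. ∎

We now pass to a chain on the cubes. Some cubes may have extremely small mass, so we add an artificial atom $*$, as in regenerative simulation (Brockwell and Kadane, 2005), and share its mass equally among them. The atom will also generate the tail of $\nu$. Set
$$w=e^{-3D},\qquad\mu=e^{-U}\mathbf 1_\Omega\,dx+w\delta_*,\qquad\pi(i)=\frac{\mu(C_i)+w/n}{\mu(\Omega)+w}.$$
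One transition $Q$ from the index $i$ has four stages.

- **Lift.** Draw a state from the law proportional to $e^{-U}\mathbf 1_{C_i}dx+(w/n)\delta_*$.
- **Exchange.** If the state is $*$, move to a uniform point of $C_0$. If it is $x\in C_0$, move to $*$ with probability $wh^{-d}e^{U(x)}$. Otherwise stay.
- **Mix.** If the state is in $\Omega$, apply $k=\lceil14D/\lambda\rceil$ steps of $M$.
- **Project.** Return $j$ if the state is in $C_j$, and a uniform index if it is $*$.

**Lemma 4.** We have $\pi Q=\pi$ and $\min_i\pi(i)\ge e^{-6D}$. Any two rows of $Q$ are within total variation distance $e^{-D/2}$. From any state, Lift can be performed exactly at expected cost $O(R^2/r^2)$, and Exchange at expected cost $O(1)$.

*Proof.* See Appendix B.3. ∎

It remains to remove the error left after finitely many transitions. We use the rare correction of Göbel et al. (2024), in a form that needs only draws from $Q$.

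**Lemma 5.** Let $Q$ be a stochastic matrix on a known finite set, with invariant law $\pi\ge\theta$ for a known $\theta\in(0,1/2]$. Suppose that any two rows are within total variation distance $\theta^{1/12}$. Then an exact sample of $\pi$ can be generated from $O(1)$ draws from rows of $Q$, in expectation.

*Proof.* See Appendix B.4. ∎

**The sampler.** Let $q(y)=e^{-a\|y\|^\beta/2}/Z$. Repeat the following round until it produces an output.

1. Draw $i\sim\pi$ by Lemma 5, with $\theta=e^{-6D}$, and apply Lift to $i$.
2. If the result is $x\in\Omega$, output $x$.
3. If it is $*$, draw $y\sim q$. If $y\notin\Omega$, output $y$ with probability $e^{-U(y)}/(wq(y))$.

**Theorem 1.** Under Assumptions 1–4, the sampler terminates almost surely and its output has law exactly $\nu$. The expected number of oracle calls is
$$K=O\Big(\frac1{r^2}\Big(\frac{D^2}\gamma+R^2\Big)\Big)=\tilde O\Big(\Big(\frac{d^2}\gamma+d^{2/\beta}\Big)\Big(d^{\frac{2\ell}{(1+\alpha)\beta}}+\sigma^2d^{2\kappa/\beta}\Big)\Big).$$

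*Proof.* See Appendix B.5. ∎

The error therefore vanishes in KL, Rényi, total variation and Wasserstein distance at once. For $\ell=\kappa=0$, $\beta\ge1$ and $\gamma\le1$, the cost is $\tilde O((1+\sigma^2)d^2/\gamma)$ for every $\alpha\in[0,1]$.

If a deterministic budget is required, truncation still improves both exponents in (2).

**Corollary 1.** Let $K$ be the bound of Theorem 1. Allow the sampler at most $4DK/\epsilon$ calls, and output a uniform point of $C_0$ if it needs more. The output law $p$ satisfies $H(p|\nu)\le\epsilon$, where $H$ is the KL divergence.

*Proof.* See Appendix B.5. ∎

### 3.2 Sampling with values of the potential

Suppose now that a call returns $U(x)$ and $\nabla U(x)$ exactly. A truncated proximal step then allows the larger radius $\rho$. We use the following result, which is not needed for Theorem 1.

**Gaussian tilting theorem** (Vence-Nogueira, 2026). Given evaluations of a $1$-Lipschitz $f:\mathbb R^d\to\mathbb R$, one can sample exactly from the law proportional to $e^f\,dN(0,I)$ with fewer than $164$ evaluations in expectation, for every $d$.

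**Lemma 6.** There is a $\rho$-good kernel whose step costs $O(1)$ calls in expectation, from any state.

**Theorem 2.** Under Assumptions 1–3, with exact values and gradients, an exact sample of $\nu$ can be generated at expected cost
$$O\Big(D+\frac{D^2}{\gamma\rho^2}\Big)=\tilde O\Big(d+\gamma^{-1}\max_{i\in\{1,N\}}d^{\,1+\frac{\alpha_i+2\ell/\beta}{1+\alpha_i}}\Big).$$

*Proofs.* See Appendix C. ∎

For $\ell=0$, $N=1$ and $\gamma\le1$, this is $\tilde O(\gamma^{-1}d^{1+\alpha/(1+\alpha)})$.

## 4 Extended results

### 4.1 Exact sampling under weak Poincaré inequality

Tails heavier than exponential exclude Assumption 3. A localized form of the weak inequality of Röckner and Wang (2001) is enough.

**Theorem 3.** Theorems 1 and 2 and Corollary 1 remain true if Assumption 3 is replaced by the following condition. For the chosen admissible $D$, every Lipschitz $F:\mathbb R^d\to[0,1]$ vanishing outside $B_{2R}$ satisfies
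$$\operatorname{Var}_\nu F\le\gamma^{-1}E_\nu\|\nabla F\|^2+e^{-15D}.\tag{9}$$

*Proof.* Assumption 3 enters only in Appendix B.2, and only through (9). ∎

### 4.2 Failure of ULA and necessity of bounded noise

The potential $x^4/4$ on $\mathbb R$ is convex and dissipative, and it satisfies Assumption 1 with $\ell=2$ and $\alpha=1$. It thus meets the hypotheses behind (2). The divergence argument of Hutzenthaler et al. (2011) gives the following.

**Proposition 1.** Run (1) for $U(x)=x^4/4$ from $N(0,1)$, with $\eta\le1$. If $K\eta\ge1$, the law $p_K$ of $x_K$ satisfies
$$H(p_K|\nu)\ge4^{2^K}e^{-6K}-\log E_\nu e^{x^2}.$$

The parameters in the proof of Nguyen (2023, Theorem 1) have $K\eta>1$, and $\eta\to0$ as $\epsilon\to0$. For this potential the KL error therefore tends to infinity.

The next bound follows the idea of testing against shifted Gaussians with rare noise, used by Chen et al. (2026b) in dimension one.

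**Proposition 2.** Suppose an algorithm samples $N(z,I)$ exactly for every unknown $z\in B_1$ and every unbiased gradient oracle with noise at most $\sigma$. With the noiseless oracle for $z=0$, it makes at least $\sigma\sqrt{d/2}$ calls in expectation. If it is instead exact for all unbiased oracles of variance at most $1$, this expectation is infinite.

*Proofs.* See Appendix D. ∎

## 5 Applications

In both examples, the bounds on the perturbation $\phi$ do not depend on $d$.

**Example 1** (mixture of light tails). Let
$$U(x)=\sum_ic_i\|x\|^{p_i}+\phi(x),\qquad c_i>0,\quad2\le p_1\le\dots\le p_N=p,$$
where $\phi$ is bounded and has a Lipschitz gradient. This contains Example 1 of Nguyen (2023) and allows non-convexity. Assumptions 1 and 2 hold with the single exponent $\alpha=1$, $\ell=p-2$ and $\beta=p$.

When $\phi=0$, the identity $E_\nu\langle x,\nabla U\rangle=d$ gives $E_\nu\|x\|^p\le d/(pc_N)$. Spherically symmetric log-concave laws have $\gamma\gtrsim d/E\|x\|^2$ (Bobkov, 2003). By bounded perturbation (Holley and Stroock, 1987), $\gamma\gtrsim d^{1-2/p}$ for general $\phi$. An exact sample therefore costs $\tilde O(d^2)$ exact gradients, or $\tilde O(d^{3/2})$ values and gradients, for every fixed $p$.

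**Example 2** (heavy tails). Let $d\ge2$, $0<\beta\le1$ and
$$U(x)=(1+\|x\|^2)^{\beta/2}+\phi(x),$$
where $\phi\in C^1$ is bounded with bounded gradient. Here $\ell=\alpha_N=0$.

Under the law proportional to $e^{-\|x\|^\beta}$, the variable $Y=\|x\|^\beta$ is Gamma distributed and independent of the uniform direction $x/\|x\|$. Tensorize the inequality $\operatorname{Var}f(Y)\le E[Yf'(Y)^2]$ with the spectral gap $d-1$ of the sphere (Bakry et al., 2014). This gives
$$\operatorname{Var}F\le E\Big[\Big(\beta^{-2}\|x\|^{2-\beta}+\frac{\|x\|^2}{d-1}\Big)\|\nabla F\|^2\Big].$$
Since $U-\|x\|^\beta$ is bounded, the same holds for $\nu$ up to a constant factor. Hence (9) holds with $\gamma^{-1}\asymp R^{2-\beta}+R^2/d=\tilde O(d^{2/\beta-1})$. By Theorem 3, an exact sample costs $\tilde O(d^{1+2/\beta})$ exact gradients, or $\tilde O(d^{2/\beta})$ values and gradients.

## 6 Conclusion

For mixture locally smooth potentials, growth and a weak Poincaré inequality suffice for exact sampling at polynomial expected cost, even from noisy gradients. The result concerns oracle complexity. Its constants are large, and its correction is exponentially long on an exponentially rare event. We do not know whether the powers of $d$ are optimal, or whether gradients alone can attain the bound of Theorem 2.

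## A Measure definitions and proof of Lemma 1

We write $H(p|\nu)=\int\log(dp/d\nu)\,dp$ and $TV(p,\nu)=\sup_A|p(A)-\nu(A)|$.

*Admissibility.* Let $c$ denote constants depending on $a,\beta,\ell,\kappa,L$. Since $Z=\operatorname{vol}(B_1)\Gamma(1+d/\beta)(2/a)^{d/\beta}$, we have $\log Z\le cd\log(2d)$. For $D\ge d$, both $R/h$ and $1/r$ are at most $c((1+\sigma)D)^c$. This gives the first line of (6) for large $c_0$. For the second line, $sG(s)\le c(1+\sigma)e^{as^\beta/16}$, while $e^{as^\beta/16}\ge e^{2D}$ for $s\ge R$.

*Part 1.* The first claim follows from Assumption 1. By (5), $r\le1$, $\omega(r)\le1/(4r)$, and the noise on $B_{6R}$ is at most $1/(8r)$. This gives the second claim.

*Part 2.* By (7), $\int_{C_0}e^{-U}\ge h^de^{-1/2}\ge e^{-2D}$. Also $\int e^{-U}\le e^bZ\le e^D$. Outside $B_R$ we have $U>41D-b\ge40D$. On $\mathcal G^c$,
$$e^{-U}\le e^{-20D}e^{-U/2}\le e^{-20D+b}e^{-a\|x\|^\beta/2}.$$
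The right side integrates to at most $e^{-19D}$. Divide by $\int e^{-U}\ge e^{-2D}$.

*Part 3.* For $\|x\|=R$, we have $40D\le U(x)\le R(L+\omega(R))\le2R\omega(R)$. Since $s\omega(s)$ is increasing, $r\le\rho\le R$. Moreover $20D\le R\omega(R)\le R(R/r)\omega(r)\le R^2/r^2$. If $\rho\ge1$ then $\omega(\rho)\ge1$, so in all cases $\rho\le\sqrt D$ and $\eta_s\le1$. The lower bound on $\eta_s$ follows from (6).

*Part 4.* Move from $x\in\mathcal G$ a distance $s$ in the direction $-\nabla U(x)$. By (4) and Assumption 2,
$$-b\le U(x)-s\|\nabla U(x)\|+s\omega(s).$$
Now use $s\omega(s)\le\sqrt D\le D$ and $\|v_s(x)-\nabla U(x)\|\le\omega(s)$.

*Part 5.* Let $x,x'\in B_{2R}$ with $\|x-x'\|\le s$. Each line parallel to $x-x'$ meets $B(x,s)\setminus B(x',s)$ in length at most $\|x-x'\|$. The volumes of the unit balls in dimensions $d-1$ and $d$ have ratio at most $\sqrt d$. So this set occupies a fraction at most $\sqrt d\|x-x'\|/s$ of the ball. Gradients at points of the two balls differ by at most $\omega(3s)\le3\omega(s)$. Hence $\eta_sv_s$ has Lipschitz constant at most $3\sqrt d\,s\omega(s)/(1024D)\le1$ on the convex set $B_{2R}$. ∎

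## B Proofs under Poincaré inequality

The coins used below are constructed in Lemma 7 (Appendix E). We also use the following form of Wald's identity. If each invocation of a subroutine has expected cost at most $c$ given the past, then the total expected cost is at most $c$ times the expected number of invocations.

### B.1 Proof of Lemma 2

Condition on $x,y,g,g'$ having passed steps 1 and 2. By (4), the variable
$$W=\Big\langle\frac{g+g'}2-g(x+\tau(y-x)),\,y-x\Big\rangle+\frac\eta4\langle g-g',g+g'\rangle$$
has mean $S$. By Lemma 1(1), $|W|\le\frac12+\frac1{16}\le1$. Lemma 7(a), applied to $(1-W)/2$, performs step 3 with one call in expectation. The acceptance probability is at least $e^{-1}$.

Let $\varphi$ be the density of $N(0,2\eta I)$, and let $\mathcal O_x$ be the law of $g(x)$. Expanding the squares shows that
$$e^S=\frac{e^{-U(y)}\varphi(x-y+\eta g')}{e^{-U(x)}\varphi(y-x+\eta g)}.$$
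Weight the starting point by $e^{-U(x)}$. On the set where the tests pass, accepted moves then have density
$$e^{-1/2}\big[e^{-U(x)}\varphi(y-x+\eta g)\;e^{-U(y)}\varphi(x-y+\eta g')\big]^{1/2}$$
with respect to $\mathcal O_x(dg)\mathcal O_y(dg')\,dx\,dy$. Both the density and the set are symmetric under $(x,g)\leftrightarrow(y,g')$. Hence $P$ is reversible.

Now let $x\in\mathcal G$, $y\in B(x,r)\subset\Omega$ and $v=v_r(x)$. By Lemma 1, the vectors $g,g',v$ have norm at most $43D/r\le r/(4\eta)$, so step 2 is passed. Also $\|g-v\|\le1/(2r)$, and therefore
$$\log\frac{\varphi(y-x+\eta g)}{\varphi(y-x+\eta v)}=-\tfrac12\langle g-v,y-x\rangle-\tfrac\eta4\langle g-v,g+v\rangle\ge-1.$$
Thus $P(x,\cdot)\ge e^{-2}N(T_r(x),2\eta I)$ on $B(x,r)$. The Gaussian mass outside this ball is at most
$$\Pr\big(\sqrt{2\eta}\|\xi\|>3r/4\big)\le\frac{32\eta d}{9r^2}<\frac18 .$$
This proves (8). ∎

### B.2 Proof of Lemma 3

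Write $\eta=\eta_s$ and $T=T_s$, and extend $f$ by zero outside $\Omega$. Put
$$\Gamma(x)=\int(f(y)-f(x))^2P(x,dy),\qquad\mathcal E(f)=\langle f,(\mathrm{Id}-M)f\rangle_{\nu_\Omega}=\tfrac14\int\Gamma\,d\nu_\Omega .$$
Condition (8) controls only part of the Gaussian mass, so we smooth $f$ by a trimmed mean.

Fix a nondecreasing $C^1$ function $\psi$ with $\psi=0$ on $[0,\frac14]$, $\psi=1$ on $[\frac34,1]$ and $\psi'\le3$. Define
$$p_t(z)=\Pr\big(f(z+\sqrt{2\eta}\,\xi)>t\big),\qquad A(z)=\int_0^1\psi(p_t(z))\,dt.$$
Differentiating the Gaussian density gives $\|\nabla p_t\|\le(2\eta)^{-1/2}$. Hence $A$ is $C^1$, $0\le A\le1$, and $\|\nabla A\|\le3(2\eta)^{-1/2}$.

Let $x\in\mathcal G$. By Markov's inequality, the set $\{y:|f(y)-f(x)|>8\sqrt{\Gamma(x)}\}$ has $P(x,\cdot)$-measure at most $1/64$. By (8), its measure under $N(T(x),2\eta I)$ is at most $\frac18+\frac{e^2}{64}<\frac14$. Consequently $p_t(T(x))\ge\frac34$ for $t<f(x)-8\sqrt{\Gamma(x)}$, and $p_t(T(x))\le\frac14$ for $t>f(x)+8\sqrt{\Gamma(x)}$. In both ranges $\psi'$ vanishes. It follows that
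$$|A(T(x))-f(x)|\le8\sqrt{\Gamma(x)},\qquad\|(\nabla A)(T(x))\|\le48\sqrt{\Gamma(x)/(2\eta)}.$$

Let $\chi:\mathbb R^d\to[0,1]$ be $1$-Lipschitz, equal to $1$ on $B_R$ and to $0$ outside $B_{2R}$. Set $F=\chi\cdot(A\circ T)$. By Lemma 1(5), $F$ is Lipschitz, so (9) applies to it. Almost everywhere on $\mathcal G$,
$$(F-f)^2\le64\Gamma,\qquad\|\nabla F\|^2\le4608\,\Gamma/\eta .$$
Elsewhere, $(F-f)^2\le1$ and $\|\nabla F\|^2\le(1+6/\sqrt{2\eta})^2\le28/\eta$ almost everywhere. We have $\nu(\Omega)\ge\frac12$, $\nu(\mathcal G^c)\le e^{-17D}$ and $\gamma\eta\ge e^{-2D}$. Therefore
$$\begin{aligned}\operatorname{Var}_{\nu_\Omega}f&\le\frac2{\nu(\Omega)}\Big(\int_\Omega(f-F)^2d\nu+\operatorname{Var}_\nu F\Big)\\&\le8\Big(64+\frac{4608}{\gamma\eta}\Big)\mathcal E(f)+120e^{-15D}\le\lambda^{-1}\mathcal E(f)+e^{-14D}.\end{aligned}$$

The operator $M$ is self-adjoint with spectrum in $[0,1]$, so $M^2\preceq M$. Hence
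$$\operatorname{Var}_{\nu_\Omega}(Mf)\le\operatorname{Var}_{\nu_\Omega}f-\mathcal E(f)\le(1-\lambda)\operatorname{Var}_{\nu_\Omega}f+\lambda e^{-14D}.$$
Since $Mf$ again takes values in $[0,1]$, we may iterate. ∎

### B.3 Proof of Lemma 4

*Invariance.* Lift maps $\pi$ to the normalization of $\mu$, and Project maps that law back to $\pi$. In Exchange, the $\mu$-flow between $*$ and $dx\subset C_0$ equals $wh^{-d}dx$ in both directions. Mix also preserves $\mu$. So $\pi Q=\pi$. Since $w/n\ge e^{-4D}$ and $\mu(\Omega)+w\le e^{2D}$, we have $\pi\ge e^{-6D}$.

*Rows.* For any $i$, the law after Lift is at most $(n/w)\mu\le e^{4D}\mu$. Exchange preserves this bound. By (7), the mass $p$ at $*$ after Exchange is at most $wh^{-d}e^{1/2}\le e^{-D}$.

The remaining mass has a density $u$ with respect to $\nu_\Omega$, with $0\le u\le e^{5D}$ and mean $1-p$. By reversibility, the density after Mix is $M^ku$. Lemma 3, applied to $e^{-5D}u$, gives
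$$\operatorname{Var}_{\nu_\Omega}(M^ku)\le2e^{-4D}\le e^{-2D}.$$
The law after Mix is thus within total variation distance $\frac12(e^{-D}+2p)\le\frac32e^{-D}$ of $\nu_\Omega$. Any two rows of $Q$ are within $3e^{-D}\le e^{-D/2}$.

*Cost of Exchange.* The required probability is the known number $wh^{-d}e^{1/2}\le1$ times $e^{-(1/2-U(x))}$. Apply Lemma 7(a) to $\frac12-\langle g(\tau x),x\rangle$, which lies in $[0,1]$ by (7).

*Cost of Lift.* Let $c$ be the centre of $C_i$ and $J=\lceil4R/r\rceil$. Query $g_j=g(jc/J)$ for $1\le j\le J$, and condition on the answers. The variable $W=\langle g(\tau c)-g_{\lceil J\tau\rceil},c\rangle$ satisfies $|W|\le2R/r$ and
$$U(c)=EW+J^{-1}\sum_j\langle g_j,c\rangle .$$
Hence Lemma 7(d) gives, at expected cost $O(R^2/r^2)$, a coin with heads probability
$$\frac{h^de^{-U(c)}}{h^de^{-U(c)}+w/n}.$$
On heads, draw $x$ uniformly in $C_i$ and accept it with probability $e^{-(U(x)-U(c)+1/2)}$. This uses (7) and Lemma 7(a). On tails, accept $*$ with probability $e^{-1/2}$. Repeat until acceptance.

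One attempt produces the sub-probability measure
$$e^{-1/2}\,\frac{e^{-U}\mathbf 1_{C_i}dx+(w/n)\delta_*}{h^de^{-U(c)}+w/n}.$$
It is proportional to the required law, and its mass is at least $e^{-1}$. ∎

### B.4 Proof of Lemma 5

Bernoulli factories have been used for exact stationary sampling (see Flegal and Herbei, 2012), and to restore a rare signed residual in a rounding problem (Paes Leme and Niazadeh, 2026). Here we build an estimator of the residual that has size of order $\zeta^3$ and cost of order $\zeta^{-2}$, where $\zeta=\theta^7$.

The number $n$ of states is at most $1/\theta$. The largest total variation distance between rows is submultiplicative. After replacing $Q$ by $Q^{108}$, we may therefore assume that it is at most $\theta^9\le\zeta/4$.

Fix a state $o$. Put $u=Q(o,\cdot)$ and $\Delta(i,j)=Q(i,j)-u(j)$. Then $|\Delta(i,j)|\le\zeta/4$, and the rows of $\Delta$ have $\ell^1$ norm at most $\zeta/2$. Every probability vector $p$ satisfies $pQ=u+p\Delta$. Therefore
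$$\pi=\sum_{l\ge0}u\Delta^l=uQ^2+z,\qquad z=\sum_{l\ge3}u\Delta^l .$$

*Estimating an entry.* For $Y\sim Q(i,\cdot)$ and $Y'\sim u$, the variable
$$\tfrac12+(\mathbf 1_{Y=j}-\mathbf 1_{Y'=j})/\zeta$$
is bounded by $2/\zeta$ and has mean $\frac12+\Delta(i,j)/\zeta\in[\frac14,\frac34]$. Lemma 7(b) gives a coin $X$ with this mean, from $O(\zeta^{-2})$ draws in expectation. Then $\hat\Delta(i,j)=\zeta(X-\frac12)$ has mean $\Delta(i,j)$ and absolute value $\zeta/2$.

*Estimating the residual.* Given $j$, choose $l\ge3$ with probability $2^{2-l}$. Draw $i_0\sim u$, draw $i_1,\dots,i_{l-1}$ uniformly, and set $i_l=j$. Using independent entry estimators, put
$$\hat z(j)=2^{l-2}n^{l-1}\prod_{t=1}^l\hat\Delta(i_{t-1},i_t).$$
Then $E\hat z(j)=z(j)$, and the expected cost is $O(\zeta^{-2})$. Set $\delta=(\zeta/\theta)^3<1$. Since $n\zeta\le1$,
$$|\hat z(j)|=\frac{(n\zeta)^l}{4n}\le\frac{n^2\zeta^3}4\le\frac{\delta\theta}4.$$

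*The correction.* Define $\varrho=uQ^2+z/\delta=\pi+(\delta^{-1}-1)z$. Its entries sum to one and are at least $3\theta/4$. Moreover,
$$\pi=(1-\delta)\,uQ^2+\delta\varrho .$$
With probability $1-\delta$, output the state reached in three steps from $o$. With probability $\delta$, sample $\varrho$ as follows.

For $Y\sim uQ^2$, the variable $\frac12(\mathbf 1_{Y=j}+\hat z(j)/\delta)$ lies in $[-1,1]$ and has mean $\varrho(j)/2\in[\theta/4,\frac12]$. Lemma 7(b) gives a $\varrho(j)/2$-coin from $O(\theta^{-2})$ copies in expectation. Choose $j$ uniformly and flip its coin, repeating both steps until heads. The final $j$ has law $\varrho$, and the expected number of attempts is $2n$.

The correction contributes $O(\delta\,n\,\theta^{-2}\zeta^{-2})=O(\zeta\theta^{-6})=O(\theta)$ to the expected number of draws. ∎

### B.5 Proofs of Theorem 1 and Corollary 1

Lemma 4 verifies the hypotheses of Lemma 5 with $\theta=e^{-6D}$. So step 1 of a round produces an exact draw from $\mu/(\mu(\Omega)+w)$. By Lemmas 2, 4 and 1(3), its expected cost is
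$$O(k+R^2/r^2)=O\big(r^{-2}(D^2/\gamma+R^2)\big).$$

For step 3, let $y\notin\Omega$ and $t=a\|y\|^\beta\ge41D$. Write
$$\frac{e^{-U(y)}}{wq(y)}=\big(Ze^{3D+b+1-t/2}\big)\,e^{-m},\qquad m=U(y)-t+b+1\ge1.$$
The first factor is known and is at most $e^{5D-t/2}\le e^{-t/4}$. Flip a coin with that probability first, and flip an $e^{-m}$-coin only on heads.

The variable $\langle g(\tau y),y\rangle-t+b+1$ has mean $m$. By (6), it is bounded by $e^{t/8}+t$. By Lemma 7(c), the expected cost of step 3 is $O(e^{-t/4}(e^{t/8}+t)^2)=O(1)$, uniformly in $y$.

Steps 2 and 3 together produce the sub-probability measure
$$\frac{e^{-U(x)}dx}{\mu(\Omega)+w}\quad\text{on all of }\mathbb R^d.$$
It is proportional to $\nu$, and its mass is at least $\frac12$ because $w\le\mu(\Omega)$. The output therefore has law $\nu$, and the expected number of rounds is at most two. The $\tilde O$ bound follows from (5), $D=\tilde O(d)$ and $R=\tilde O(d^{1/\beta})$. This proves Theorem 1.

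For the corollary, Markov's inequality bounds the probability $\delta$ of exceeding the budget by $\epsilon/(4D)$. The output law is $(1-\delta)p'+\delta p''$, where $(1-\delta)p'\le\nu$ and $p''$ is uniform on $C_0$. By (7) and Lemma 1(2), $p''\le e^{3D}\nu$. Convexity gives
$$H(p|\nu)\le-(1-\delta)\log(1-\delta)+3D\delta\le4D\delta\le\epsilon.\qquad∎$$

## C Proofs with values of the potential

**Proof of Lemma 6.** Put $\eta=\eta_\rho$. From $x\in\Omega$, draw $z=x+\sqrt\eta\,\xi$, and stay at $x$ if $\|z-x\|>\rho$. Otherwise let $\Pi$ be the projection onto $B(z,\rho)\subset B_{6R}$, and set
$$f(y)=\langle\nabla U(z),\Pi y\rangle-U(\Pi y),\qquad p_z\propto e^{f}\,N(z-\eta\nabla U(z),\eta I).$$
By (4), $f$ is $\omega(\rho)$-Lipschitz, and $\sqrt\eta\,\omega(\rho)=1/32$. After an affine change of variables, the Gaussian tilting theorem gives $y\sim p_z$ at expected cost $O(1)$. Move to $y$ if $y\in\Omega\cap B(z,\rho)$, and stay otherwise.

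Let $\varphi$ be the density of $N(0,\eta I)$. On $B(z,\rho)$ we have $p_z(y)=c(z)e^{-U(y)}\varphi(y-z)$ for some $c(z)>0$. The flow from $x$ to $y$ is therefore proportional to
$$e^{-U(x)-U(y)}\int_{B(x,\rho)\cap B(y,\rho)}c(z)\varphi(x-z)\varphi(y-z)\,dz .$$
This is symmetric, so the kernel is reversible.

Let $x\in\mathcal G$, $v=v_\rho(x)$ and $\|z-x\|\le\rho$. Then $\|\nabla U(z)-v\|\le2\omega(\rho)$. So the log-density of $p_z$ with respect to $N(z-\eta v,\eta I)$ is $3\omega(\rho)$-Lipschitz. The Gaussian log-Sobolev inequality bounds the KL divergence by $\frac92\eta\,\omega(\rho)^2=9/2048$. By Pinsker's inequality, the total variation distance is at most $3/64$.

We may thus couple $y$ with $y'=z-\eta v+\sqrt\eta\,\xi'$, where $\xi'$ is an independent copy of $\xi$, so that they differ with conditional probability at most $3/64$. Unconditionally, $y'\sim N(T_\rho(x),2\eta I)$. Since $\eta\|v\|\le\rho/2$, Markov's inequality gives
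$$\Pr(\|z-x\|>\rho)+\Pr(\|y'-z\|>\rho)\le5/1024.$$
Outside these three events, $y=y'\in B_{3R}\subset\Omega$ and the move is accepted. As $3/64+5/1024<1/8$, condition (8) follows. ∎

**Proof of Theorem 2.** Use this kernel in Mix. Lemmas 3 and 4 apply with $s=\rho$. The coin that begins an attempt of Lift can now be flipped from the single value $U(c)$, so Lift costs $O(1)$. The argument of Appendix B.5 gives an exact sample at expected cost $O(k)=O(D+D^2/(\gamma\rho^2))$. Finally, (5) gives
$$\rho^{-2}=\max_{i\in\{1,N\}}\big(9L^2(6R)^{2\ell}/D\big)^{1/(1+\alpha_i)},$$
which yields the stated exponents. ∎

## D Proofs of the extended results

**Proof of Proposition 1.** Put $y_k=\sqrt\eta\,|x_k|$. If $y_k\ge2$ and $|\xi_k|\le1$, then
$$y_{k+1}\ge y_k^3-y_k-\sqrt2\ge y_k^2.$$
Since $1\le1/\eta\le K$, we have $\Pr(y_0\ge2)\ge(2\pi)^{-1/2}e^{-9/(2\eta)}\ge e^{-11K/2}$. Also $\Pr(|\xi_k|\le1)\ge e^{-1/2}$. Thus $x_K^2\ge y_K^2\ge4^{2^K}$ with probability at least $e^{-6K}$. The variational inequality $H(p_K|\nu)\ge Ex_K^2-\log E_\nu e^{x^2}$ completes the proof. ∎

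**Proof of Proposition 2.** Let $X$ be the output and $J$ the number of calls under the oracle $g(x)=x$. We may assume $EJ<\infty$.

Fix a unit vector $u$ and a small $p>0$. Consider the oracle that returns $x+\sigma u$ with probability $p$, and $x$ otherwise. It is unbiased for the target $N(-p\sigma u,I)$, and its noise is at most $\sigma$. Keeping only the runs with no perturbed answer gives, for every Borel $A$,
$$N(-p\sigma u,I)(A)\ge E[(1-p)^J\mathbf 1_A(X)]\ge N(0,I)(A)-p\,E[J\mathbf 1_A(X)].$$
Rearranging, dividing by $p$ and letting $p\downarrow0$ yields
$$E[J\mathbf 1_A(X)]\ge\sigma E[\langle u,X\rangle\mathbf 1_A(X)].$$
Applying this to a countable dense set of $u$ gives $E[J\mid X]\ge\sigma\|X\|$ almost surely. Hence $EJ\ge\sigma E\|\xi\|\ge\sigma\sqrt{d/2}$.

The perturbed oracle has variance at most $p\sigma^2$, which is at most $1$ for small $p$. Under the variance condition the bound therefore holds for every $\sigma$, so $EJ=\infty$. ∎

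## E Useful lemmas

We use the linear Bernoulli factory of Huber (2016). For known $c>1$ and $t\in(0,1)$, it turns independent $p$-coins with $cp\le1-t$ into an exact $cp$-coin, using at most $9.5c/t$ flips in expectation.

Part (a) below is the classical Poisson estimator (see Beskos et al., 2006). Part (d) combines Poisson minibatching (Zhang et al., 2020) with the two-coin algorithm (Gonçalves et al., 2017).

**Lemma 7.** Let independent copies of a variable $W$ be available, with unknown mean $m$ and $|W|\le B$ for a known $B\ge1$. The following coins can be generated exactly.

| | Condition | Coin | Expected copies |
|---|---|---|---|
| (a) | $0\le W\le1$ | $e^{-m}$ | $1$ |
| (b) | $t\le m\le1-t$, with $t>0$ known | $m$ | $O(B^2/t^2)$ |
| (c) | $m\ge1$ | $e^{-m}$ | $O(B^2)$ |
| (d) | $v\in\mathbb R$ known | $1/(1+e^{m+v})$ | $O(B^2)$ |

*Proof.* (a) Draw a Poisson$(1)$ number of copies and return heads with probability $\prod_j(1-W_j)$. The mean of this product is $e^{-m}$.

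(b) One copy gives a $\frac{B-m}{2B}$-coin. Multiply its probability by $2$, with slack $t/B$, and take the complement. This is an $m/B$-coin. If $B>1$, multiply by $B$, with slack $t$. Each of the two nested factories uses $O(B/t)$ flips in expectation.

(c) Round $B$ up to an integer. Two applications of (a) to $(W+B)/(2B)$ give an $e^{-1-m/B}$-coin. Since $e^{-m/B}\le1-\frac1{2B}$, multiplication by $e$ gives an $e^{-m/B}$-coin at expected cost $O(B)$. Return heads if $B$ independent such coins all show heads.

(d) Let $\mathcal L$ be the law of $W$. Let $\mathbb P_\pm$ be the laws of the Poisson processes on $[-B,B]$ with intensities $(B^2\pm x/2)\mathcal L(dx)$. Each can be simulated by thinning a Poisson$(2B^2)$ number of copies of $W$. For a configuration $(x_j)$, put
$$Y=e^v\prod_j\frac{B^2+x_j/2}{B^2-x_j/2}.$$
The two total intensities differ by $m$, so $d\mathbb P_+/d\mathbb P_-=e^{-m-v}Y$. We can therefore flip coins with probabilities
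$$a_-=E_-\min\{1,Y\},\qquad a_+=E_+\min\{1,1/Y\}=e^{-m-v}a_- .$$
Choose a sign uniformly and flip its coin, repeating both steps until heads. The final sign is $+$ with probability $1/(1+e^{m+v})$. The expected number of attempts is $2/(a_++a_-)$.

The Hellinger affinity of the two Poisson laws is
$$\mathcal A=\exp\Big(-\tfrac12\int\big(\sqrt{B^2+x/2}-\sqrt{B^2-x/2}\big)^2\mathcal L(dx)\Big)\ge e^{-1/4},$$
since the integrand is at most $x^2/(2B^2)\le\frac12$. Hence
$$a_++a_-\ge\mathbb P_+(Y<1)+\mathbb P_-(Y\ge1)\ge1-TV(\mathbb P_+,\mathbb P_-)\ge\tfrac12\mathcal A^2>0.3.$$
So $O(1)$ attempts suffice in expectation. ∎

## References

- Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- Beskos, A., Papaspiliopoulos, O. and Roberts, G. O. (2006). Retrospective exact simulation of diffusion sample paths with applications. *Bernoulli* 12.
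- Bobkov, S. G. (2003). Spectral gap and concentration for some spherically symmetric probability measures. *Lecture Notes in Math.* 1807.
- Brockwell, A. E. and Kadane, J. B. (2005). Identification of regeneration times in MCMC simulation, with application to adaptive schemes. *J. Comput. Graph. Statist.* 14.
- Chen, F., Chewi, S., Daskalakis, C. and Rakhlin, A. (2026a). High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
- Chen, F., Chewi, S., Daskalakis, C. and Rakhlin, A. (2026b). High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.
- Chewi, S., Erdogdu, M. A., Li, M., Shen, R. and Zhang, M. (2021). Analysis of Langevin Monte Carlo from Poincaré to log-Sobolev. arXiv:2112.12662.
- Fan, J., Yuan, B. and Chen, Y. (2023). Improved dimension dependence of a proximal algorithm for sampling. *COLT*.
- Flegal, J. M. and Herbei, R. (2012). Exact sampling for intractable probability distributions via a Bernoulli factory. *Electron. J. Stat.* 6.
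- Göbel, A., Liu, J., Manurangsi, P. and Pappik, M. (2024). Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882.
- Gonçalves, F. B., Łatuszyński, K. and Roberts, G. O. (2017). Barker's algorithm for Bayesian inference with intractable likelihoods. *Braz. J. Probab. Stat.* 31.
- Holley, R. and Stroock, D. (1987). Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.* 46.
- Huber, M. (2016). Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.* 25.
- Hutzenthaler, M., Jentzen, A. and Kloeden, P. E. (2011). Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. *Proc. R. Soc. A* 467.
- Lam, K. H., Farghly, T., Williams, C., Yang, J., Teh, Y. W. and Doucet, A. (2026). Metropolis-adjusted diffusion models. arXiv:2605.09654.
- Lee, Y. T., Shen, R. and Tian, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. *COLT*.
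- Lytras, I. and Mertikopoulos, P. (2024). Tamed Langevin sampling under weaker conditions. arXiv:2405.17693.
- Lytras, I. and Ntousis, A. (2026). Error estimates for tamed Euler and randomized Euler schemes for SDEs with locally Lipschitz drift with applications to non-logconcave sampling and optimization. arXiv:2605.24937.
- Mousavi-Hosseini, A., Farghly, T., He, Y., Balasubramanian, K. and Erdogdu, M. A. (2023). Towards a complete analysis of Langevin Monte Carlo: beyond Poincaré inequality. *COLT*.
- Nguyen, D. (2023). Non-convex sampling for a mixture of locally smooth potentials. arXiv preprint.
- Paes Leme, R. and Niazadeh, R. (2026). Combinatorial Bernoulli factories with polynomially many coins. arXiv:2611.17223.
- Roberts, G. O. and Tweedie, R. L. (1996). Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli* 2.
- Röckner, M. and Wang, F.-Y. (2001). Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.* 185.
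- Vence-Nogueira, R. (2026). The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381.
- Yuan, B., Guo, W. and Chen, Y. (2026). Reflected proximal dynamics for accelerated high-accuracy log-concave sampling and beyond. arXiv:2610.16248.
- Zhang, R., Cooper, A. F. and De Sa, C. (2020). Asymptotically optimal exact minibatch Metropolis–Hastings. arXiv:2006.11677.
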